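\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,enumerate}
\numberwithin{equation}{section}
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}[prop]{Lemma}
\newtheorem{remark}[prop]{Remark}
\newenvironment{Proof}{\par\medskip\noindent{\em Proof.} }{\hfill$\square$\par\medbreak}
\newcommand{\M}{\mathcal{M}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\one}{\mathbf{1}}

\title{A short proof for selling at the ultimate maximum\\ under regime switching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short probabilistic treatment of the problem, studied by Liu and Privault, of selling a regime-switching geometric Brownian motion at its ultimate maximum. For nonnegative drifts, we prove that the stopping set is the region above nonincreasing boundary functions with values in $[1,\infty]$. These functions are continuous before maturity and satisfy a Volterra type equation wherever they are finite. A change of measure and two comparisons of stopping times replace the free boundary PDE, smooth fit and local time calculus. The stopping set is also of threshold form when no drift exceeds the corresponding squared volatility, but a three-state example shows that this can fail for general real drifts.
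\end{abstract}

\section{Introduction}

In a regime-switching model, which goes back to Hamilton~\cite{hamilton}, the drift $\mu$ and the volatility $\sigma$ of an asset depend on the state of a Markov chain. We consider an investor who has to sell such an asset by time $T$, and who minimizes the expected ratio of its overall maximum to the selling price. The general theory of such stopping problems can be found in Peskir and Shiryaev~\cite{ps}.

For constant coefficients the problem was solved by du~Toit and Peskir~\cite{dp}, following work of Shiryaev, Xu and Zhou~\cite{sxz} on the reciprocal ratio. Liu and Privault~\cite{lp} treated regime switching, and gave a numerical scheme in \cite{lp2}. Their main result is that, for nonnegative drifts, it is optimal to sell when the ratio of the running maximum to the price reaches a nonincreasing continuous boundary, which depends on the regime and solves a Volterra type equation (Propositions~3.1, 3.2, 5.1 and 5.4 of \cite{lp}). Their argument is the only one we know of in this setting. It uses a PDE for the gain function, a free boundary problem, smooth fit, normal reflection, the continuity of an auxiliary curve, and the local time formula of Peskir~\cite{peskir}.

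We prove this result by estimating the cost of waiting for a short deterministic time. A change of measure computes that cost for the gain function $G$ (Lemma~\ref{girsanov}). For the difference $F=V-G$ between value and gain, a two-sided inequality (Lemma~\ref{sandwich}) yields both the continuity of the boundary and the integral equation. The shape of the stopping set comes from the monotonicity of $F(t,x,j)/x$ (Lemma~\ref{mono}). The value function is never differentiated in space, and the only result quoted from optimal stopping theory is the existence of an optimal time. A PDE appears only in Remark~\ref{classical}, which rewrites our kernel in the notation of \cite{lp}.

In Proposition~\ref{opt} we identify an optimal stopping time for arbitrary real drifts. In Proposition~\ref{shape} we show that the stopping set is of threshold form if $\mu\geq0$ in all regimes, or if $\mu\leq\sigma^2$ in all regimes. For nonnegative drifts, Proposition~\ref{cont} gives the monotonicity of the boundaries and their continuity on $[0,T)$, and Proposition~\ref{volterra} gives the integral equation at their finite points. Proposition~\ref{special} recovers the two particular strategies of Proposition~5.3 of \cite{lp}.

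Two assertions of \cite{lp} do not hold as printed, and our statements differ accordingly. First, Proposition~3.2 there asserts the threshold form for all real drifts. Proposition~\ref{counter} below is a counterexample. It has one regime with $\mu<0$ and another with $\mu>\sigma^2$, which is the only configuration left out of Proposition~\ref{shape}. Second, in a regime with $\mu\geq\sigma^2$ the boundary is infinite on $[0,T)$ and equals $1$ at $T$. Continuity at $T$ therefore requires $\mu<\sigma^2$ in that regime, and for nonnegative drifts we show that this is sufficient.

Several ingredients have precedents. The Markovian reduction and the comparison in the time variable come from \cite{dp,lp}, and the expression \eqref{H} was obtained by PDE arguments in \cite{lp}. The derivative of the cost of a short wait is used by Mijatovi\'c, Pistorius and Mata~\cite{mpm} in a L\'evy model with exponential horizon. Lemma~\ref{mono} uses a summation by parts of the kind that serves to compare discount rates, cf.\ Quah and Strulovici~\cite{qs}. Lemma~\ref{dynkin} is a version of Dynkin's formula. Lemma~\ref{sandwich} is an elementary form of the Lewy--Stampacchia inequalities, close to the bounds on Snell envelopes in Jacka~\cite{jacka} and Jacka and Norgilas~\cite{jn}. Jumps of a boundary are excluded through the sign of the running cost in \cite{dp} and in De~Angelis~\cite{da}. Christensen and Salminen~\cite{cs} reach integral equations without local time by a different route, the Riesz representation.

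The paper is organized as follows. Section~\ref{s2} puts the problem in Markovian form, and Section~\ref{s3} describes the stopping set. Section~\ref{s4} contains the short-time estimates, which are applied to the boundary functions in Section~\ref{s5}. Section~\ref{s6} gives the counterexample, on which nothing else depends.

\section{Problem formulation}\label{s2}

Let $B$ be a standard Brownian motion, and let $\beta$ be an independent right-continuous Markov chain on $\M=\{1,\dots,m\}$ with generator $(q_{i,j})$ and first jump time $\zeta$. They generate a filtration $(\F_t)$, and all filtrations are augmented as usual. For $\mu:\M\to\mathbb{R}$ and $\sigma:\M\to(0,\infty)$, the price solves $dY_s=\mu(\beta_s)Y_sds+\sigma(\beta_s)Y_sdB_s$. Normalizing $Y_0=1$, we have
\[
Y_s=\exp\Big(\int_0^s\sigma(\beta_r)dB_r+a_s-\frac{v_s}2\Big),\qquad
a_s:=\int_0^s\mu(\beta_r)dr,\quad v_s:=\int_0^s\sigma^2(\beta_r)dr.
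\]
With $\hat Y_s:=\max_{r\leq s}Y_r$, the prediction problem is
\begin{equation}\label{problem}
V_t=\inf_{t\leq\tau\leq T}E\big[\hat Y_T/Y_\tau\mid\F_t\big],
\end{equation}
where $\tau$ runs over the stopping times of $(B_r-B_t,\beta_r)_{r\geq t}$.

We write $P_j$ and $E_j$ when $\beta_0=j$. For $z=(t,x,j)$ in $S:=[0,T]\times[1,\infty)\times\M$, set
\[
V(z):=\inf_{0\leq\tau\leq T-t}E_j\Big[\frac{x\vee\hat Y_{T-t}}{Y_\tau}\Big],\qquad
G(z):=E_j\big[x\vee\hat Y_{T-t}\big],
\]
where $\tau$ is an $(\F_s)$-stopping time, and
\[
X_s^x:=\frac{x\vee\hat Y_s}{Y_s},\qquad Z_s:=(t+s,X^x_s,\beta_s),\qquad 0\leq s\leq T-t.
\]
The notation $E_z$ indicates that $Z_0=z$. The letter $c$ denotes constants that depend only on $T$ and the model. Dominated convergence will always rest on the bound $X_s^x\leq x\Gamma$, where $\Gamma:=\hat Y_T/\min_{s\leq T}Y_s\geq\hat Y_T$.

\begin{lemma}\label{basic}
The variable $\Gamma$ has moments of all orders. For $0<s\leq T$,
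\begin{equation}\label{fourth}
E_j\big[|X_s^x-x|^4\mid\beta\big]\leq cx^4s^2,
\end{equation}
the laws of $X_s^x$ and $\hat Y_s$ have no atoms, and the law of $\hat Y_s$ has support $[1,\infty)$.
\end{lemma}
\begin{Proof}
Given the path $\beta$, we have $\log Y_s=W_{v_s}+a_s-v_s/2$ for a Brownian motion $W$. Hence $N_s:=\max_{r\leq s}|\log Y_r|\leq cs+\max_{r\leq cs}|W_r|$. The moment bounds follow from $\Gamma\leq e^{2N_T}$ and $|X_s^x-x|\leq2xN_se^{2N_s}$. By the Cameron--Martin theorem, the conditional law of $(\log Y_s,\log\hat Y_s)$ is equivalent to that of $(W_{v_s},\max_{r\leq v_s}W_r)$, hence to Lebesgue measure on $\{(u,w):w>u\vee0\}$. This gives the other claims.
\end{Proof}

The next lemma turns \eqref{problem} into a standard stopping problem.

\begin{lemma}\label{reduction}
The process $Z$ is strong Markov, $V_t=V(t,\hat Y_t/Y_t,\beta_t)$, and
\begin{equation}\label{standard}
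V(z)=\inf_{0\leq\tau\leq T-t}E_z[G(Z_\tau)].
\end{equation}
The functions $V$ and $G$ are continuous on $S$, equal $x$ at $t=T$, and satisfy $0\leq V\leq G\leq cx$.
\end{lemma}
\begin{Proof}
Given $\F_\tau$, the process $(B_{\tau+s}-B_\tau,\beta_{\tau+s},Y_{\tau+s}/Y_\tau)_{s\geq0}$ is distributed as $(B,\beta,Y)$ under $P_{\beta_\tau}$. Moreover,
\[
\frac{x\vee\hat Y_{\tau+s}}{Y_\tau}=X_\tau^x\vee\max_{r\leq s}\frac{Y_{\tau+r}}{Y_\tau}.
\]
This gives the first two claims, as well as
\begin{equation}\label{projection}
G(Z_\tau)=E_j\big[(x\vee\hat Y_{T-t})/Y_\tau\mid\F_\tau\big],
\end{equation}
which implies \eqref{standard}. Next, $\Phi(t,x,s):=(x\vee\hat Y_{T-t})/Y_{s\wedge(T-t)}$ is pathwise continuous and at most $x\Gamma$. Since $V(z)=\inf_{\tau\leq T}E_j[\Phi(t,x,\tau)]$ and $G(z)=E_j[\Phi(t,x,0)]$, the increments of both functions are bounded by $E_j[\max_{s\leq T}|\Phi(t,x,s)-\Phi(t',x',s)|]$. This tends to $0$ as $(t',x')\to(t,x)$. The remaining claims are immediate.
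\end{Proof}

\section{Stopping set and boundary functions}\label{s3}

Let $F:=V-G\leq0$. The stopping set $D:=\{F=0\}$ is closed and contains all points with $t=T$. We write $C:=S\setminus D$ and $\tau_D:=\inf\{s\geq0:Z_s\in D\}\leq T-t$.

\begin{prop}\label{opt}
For arbitrary real drifts, $\tau_D$ is optimal in \eqref{standard}. Equivalently, given the state at time $t$, the first $r\geq t$ with $(r,\hat Y_r/Y_r,\beta_r)\in D$ is optimal in \eqref{problem}.
\end{prop}
\begin{Proof}
We use the general existence theorem \cite[Corollary~2.9]{ps}. For a finite-horizon minimization problem driven by a right-continuous, quasi-left-continuous strong Markov process, it states that the first entry time into $\{V=G\}$ is optimal if $G$ is lower semicontinuous, $V$ is upper semicontinuous, and $E_z[\sup_s|G(Z_s)|]<\infty$. The only jumps of $Z$ are those of $\beta$, so $Z$ is quasi-left-continuous. The other conditions hold by Lemmas~\ref{basic} and~\ref{reduction}.
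\end{Proof}

Define
\begin{equation}\label{H}
H(t,x,j):=E_j\Big[\sigma^2(j)\,x\,\one_{\{\hat Y_{T-t}\leq x\}}-\mu(j)\,(x\vee\hat Y_{T-t})\Big].
\end{equation}
By Lemma~\ref{basic}, $|H|\leq cx$ and $H$ is continuous except at $(t,x)=(T,1)$. Lemma~\ref{girsanov} below, whose proof does not use the results of this section, shows that
\begin{equation}\label{GH}
E_z[G(Z_\tau)]=G(z)+E_z\Big[\int_0^\tau H(Z_s)ds\Big]
\end{equation}
for every stopping time $\tau\leq T-t$. Therefore
\begin{equation}\label{FH}
F(z)=\inf_{\tau\leq T-t}E_z\Big[\int_0^\tau H(Z_s)ds\Big]=E_z\Big[\int_0^{\tau_D}H(Z_s)ds\Big].
\end{equation}
The boundary functions are
\[
b(t,j):=\inf\{x\geq1:(t,x,j)\in D\}\in[1,\infty],
\]
with $\inf\emptyset=\infty$. In particular $b(T,j)=1$.

\begin{prop}\label{shape}
Assume that $\mu(i)\geq0$ for all $i\in\M$, or that $\mu(i)\leq\sigma^2(i)$ for all $i\in\M$. Then $D=\{(t,x,j)\in S:x\geq b(t,j)\}$.
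\end{prop}
\begin{Proof}
As $F\leq0$ and $D$ is closed, it suffices that $F$ or $F/x$ be nondecreasing in $x$. The first case is covered by Lemma~\ref{mono} below. In the second case, the integrand in \eqref{H} is constant for $x<\hat Y_{T-t}$, jumps upwards at $\hat Y_{T-t}$, and then has slope $\sigma^2(j)-\mu(j)\geq0$. Thus $H$ is nondecreasing in $x$. So is $X^x_s$, and hence so is $F$ by \eqref{FH}.
\end{Proof}

\begin{lemma}\label{mono}
If $\mu(i)\geq0$ for all $i\in\M$, then $F(t,x,j)/x$ is nondecreasing in $t$ and in $x$.
\end{lemma}
\begin{Proof}
The function
\begin{equation}\label{Hx}
\frac{H(t,x,j)}x=\sigma^2(j)P_j(\hat Y_{T-t}\leq x)-\mu(j)E_j\Big[1\vee\frac{\hat Y_{T-t}}x\Big]
\end{equation}
is nondecreasing in $t$ and in $x$. Let $t\leq t'$ and $x\leq x'$. Run $Z$ from $z=(t,x,j)$ and $Z'$ from $z'=(t',x',j)$ with the same $(B,\beta)$. Then
\[
H(Z_s)\leq A_sH(Z'_s),\qquad\text{where}\quad A_s:=\frac{X_s^x}{X_s^{x'}}=\frac{x\vee\hat Y_s}{x'\vee\hat Y_s}.
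\]
The process $A$ is continuous, adapted and nondecreasing, with values in $[x/x',1]$. Hence $A_s=x/x'+\int_{x/x'}^1\one_{\{\rho_u\leq s\}}du$ for the stopping times $\rho_u:=\inf\{s:A_s\geq u\}$. If $\tau$ is optimal for $z'$, it is admissible for $z$, and \eqref{FH} gives
\[
F(z)\leq E_j\Big[\int_0^\tau A_sH(Z_s')ds\Big]
=\frac x{x'}F(z')+\int_{x/x'}^1E_j\Big[\int_{\tau\wedge\rho_u}^\tau H(Z_s')ds\Big]du.
\]
The last expectation is nonpositive, because $\tau\wedge\rho_u$ cannot do better than $\tau$ for $z'$.
\end{Proof}

\section{Generator lemmas}\label{s4}

For $z=(t,x,j)$ and $0\leq h\leq T-t$, let $\Pi_hf(z):=E_z[f(Z_h)]$. For $t<T$ we use the pointwise generator
\begin{equation}\label{generator}
\LL f(z):=\lim_{h\searrow0}\frac{\Pi_hf(z)-f(z)}h,
\end{equation}
whenever the limit exists. The first lemma will be applied to $G$ and then to $V$.

\begin{lemma}\label{dynkin}
Let $f$ be continuous on $S$, with $|f(z)|\leq cx$ and $|\Pi_hf(z)-f(z)|\leq chx$ for all $z$ and $h\leq T-t$. Suppose that, for each $t<T$ and $j$, the limit $\LL f(t,x,j)$ exists for all but at most one $x$. Then, for every stopping time $\tau\leq T-t$,
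\[
E_z[f(Z_\tau)]=f(z)+E_z\Big[\int_0^\tau\LL f(Z_s)ds\Big].
\]
\end{lemma}
\begin{Proof}
For $0<h<u\leq T-t$, the Markov property gives
\[
\frac1h\int_{u-h}^u\Pi_sf(z)ds-\frac1h\int_0^h\Pi_sf(z)ds
=E_z\Big[\int_0^{u-h}\frac{\Pi_hf-f}h(Z_s)ds\Big].
\]
Let $h\searrow0$. The left side tends to $\Pi_uf(z)-f(z)$, since $Z$ is a.s.\ continuous at each fixed time. The integrand on the right is bounded by $cx\Gamma$. For each $s\in(0,u)$ it converges a.s.\ to $\LL f(Z_s)$, since $X_s^x$ has no atoms. This proves the formula for $\tau=u$ and all $z$. Hence $f(Z_s)-\int_0^s\LL f(Z_r)dr$ is a right-continuous martingale, and optional sampling applies.
\end{Proof}

\begin{lemma}\label{girsanov}
We have $|\Pi_hG-G|\leq chx$, and $\LL G=H$ for $t<T$. Consequently \eqref{GH} holds.
\end{lemma}
\begin{Proof}
Put $M:=\hat Y_{T-t}$. By \eqref{projection}, $\Pi_hG(z)=E_j[(x\vee M)/Y_h]$, where
\[
\frac1{Y_h}=e^{v_h-a_h}\exp\Big(-\int_0^h\sigma(\beta_r)dB_r-\frac{v_h}2\Big).
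\]
Given $\beta$, the last factor is the density that gives $B$ the drift $-\sigma(\beta_r)$ on $[0,h]$. This turns $Y_s$ into $e^{-v_{s\wedge h}}Y_s$, so that
\[
\Pi_hG(z)=E_j[\xi_h],\qquad \xi_h:=e^{v_h-a_h}\Big(x\vee\max_{s\leq T-t}e^{-v_{s\wedge h}}Y_s\Big).
\]
Clearly
\[
e^{-a_h}(x\vee M)\leq\xi_h\leq e^{v_h-a_h}(x\vee M),
\]
whence $|\xi_h-\xi_0|\leq chx\Gamma$. If $M\leq x$, the upper bound is an equality. If $M>x$, the lower bound is an equality as soon as $e^{v_h}(x\vee\hat Y_h)<M$, which holds for small $h$. Therefore, almost surely,
\[
\frac{\xi_h-\xi_0}h\longrightarrow(\sigma^2(j)-\mu(j))\,x\,\one_{\{M\leq x\}}-\mu(j)M\one_{\{M>x\}}.
\]
The limit is the integrand in \eqref{H}. Dominated convergence and Lemma~\ref{dynkin} finish the proof.
\end{Proof}

The next inequality takes the place of smooth fit.

\begin{lemma}\label{sandwich}
For all $z\in S$ and $0\leq h\leq T-t$,
\begin{equation}\label{two}
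E_z\Big[\int_0^{\tau_D\wedge h}H(Z_s)ds\Big]\leq F(z)-\Pi_hF(z)\leq E_z\Big[\int_0^hH(Z_s)ds\Big].
\end{equation}
In particular $|\Pi_hV-V|\leq chx$ on $S$, and $\LL V=0$ on $C$.
\end{lemma}
\begin{Proof}
Let $\tau_h:=\inf\{s\geq h:Z_s\in D\}$. By \eqref{FH} and the Markov property,
\[
F(Z_h)=E_z\Big[\int_h^{\tau_h}H(Z_s)ds\,\Big|\,\F_h\Big].
\]
Using $\tau_h$ in the infimum \eqref{FH} gives the upper bound. Since $\tau_h=\tau_D$ on $\{\tau_D>h\}$, we also have
\[
F(z)=E_z\Big[\int_0^{\tau_D\wedge h}H(Z_s)ds+F(Z_h)\one_{\{\tau_D>h\}}\Big],
\]
and the lower bound follows from $F\leq0$. Both bounds are at most $chx$ in absolute value. If $z\in C$, then $\tau_D>0$ a.s., so both equal $hH(z)+o(h)$. Combining this with Lemma~\ref{girsanov} gives the claims on $V=F+G$.
\end{Proof}

Above the boundary, only a change of regime contributes to $\LL F$. Set
\begin{equation}\label{R}
R(t,x,j):=H(t,x,j)+\sum_{i\neq j}q_{j,i}F(t,x,i).
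\end{equation}

\begin{lemma}\label{above}
Assume that $\mu(i)\geq0$ for all $i\in\M$, and let $x>b(t,j)$. If $t_h\in[t,T]$ tends to $t$ as $h\searrow0$, then
\begin{equation}\label{jump}
\frac1hE_j\big[F(t_h,X_h^x,\beta_h)\big]\longrightarrow\sum_{i\neq j}q_{j,i}F(t,x,i).
\end{equation}
If moreover $t<T$, then $\LL V(t,x,j)=R(t,x,j)\geq0$.
\end{lemma}
\begin{Proof}
By Lemma~\ref{mono}, $F(t_h,y,j)=0$ for $y\geq b(t,j)$. The event $\{\beta_h=j\}$ thus contributes at most $cxP_j(X_h^x<b(t,j))$ in absolute value to the expectation, which is $O(h^2)$ by \eqref{fourth}.

Let $i\neq j$. As $F$ is continuous with linear growth, for each $\varepsilon>0$ there is $k<\infty$ such that $|F(r,y,i)-F(t,x,i)|\leq\varepsilon+k(|r-t|+|y-x|^4)$ for all $(r,y)$. By \eqref{fourth}, $E_j[F(t_h,X_h^x,i)\mid\beta]$ tends to $F(t,x,i)$ uniformly in the path $\beta$. Since $P_j(\beta_h=i)=q_{j,i}h+o(h)$, we obtain \eqref{jump}.

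For $t<T$, the choice $t_h=t+h$ gives $\LL F=R-H$ at $(t,x,j)$, that is, $\LL V=R$. The upper bound in \eqref{two} gives $-\LL F\leq H$, that is, $R\geq0$.
\end{Proof}

\section{Boundary continuity and integral equation}\label{s5}

Continuity of the boundary functions refers to the usual topology of $[1,\infty]$.

\begin{prop}\label{cont}
Assume that $\mu(i)\geq0$ for all $i\in\M$, and let $j\in\M$. Then $b(\cdot,j)$ is nonincreasing on $[0,T]$ and continuous on $[0,T)$. It is continuous at $T$ if and only if $\mu(j)<\sigma^2(j)$. It is finite if $\mu(i)<\sigma^2(i)$ for all $i\in\M$.
\end{prop}
\begin{Proof}
$(i)$ Monotonicity and right continuity. Lemma~\ref{mono} shows that $b(\cdot,j)$ is nonincreasing, so $b(t+,j)\leq b(t,j)$. If $b(t+,j)$ is finite, then $(t,b(t+,j),j)$ lies in the closed set $D$, which gives the reverse inequality.

\smallskip\noindent
$(ii)$ Left continuity. Suppose that $0<t\leq T$ and $b(t,j)<x<b(t-,j)$. The time
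\[
\rho:=\inf\{s:\beta_s\neq j\text{ or }X_s^x\geq b(t-,j)\}
\]
is a.s.\ positive. Starting from $z_h:=(t-h,x,j)$, we have $\tau_D\geq h$ on $\{\rho>h\}$. By the lower bound in \eqref{two},
\[
0\geq\frac{F(z_h)}h\geq\frac1hE_{z_h}\Big[\int_0^{\tau_D\wedge h}H(Z_s)ds\Big]+\frac1hE_j\big[F(t,X_h^x,\beta_h)\big].
\]
By dominated convergence and \eqref{jump}, the right side tends to $R(t,x,j)$. Thus $R(t,\cdot,j)\leq0$ on the interval $(b(t,j),b(t-,j))$.

If $t<T$, Lemma~\ref{above} forces $R(t,\cdot,j)=0$ on this interval. This is impossible, because $R/x$ is strictly increasing in $x$. Indeed, $H/x$ is strictly increasing by \eqref{Hx} and Lemma~\ref{basic}, and each $F(t,x,i)/x$ is nondecreasing by Lemma~\ref{mono}.

If $t=T$, then $R(T,x,j)=(\sigma^2(j)-\mu(j))x$, which is a contradiction when $\mu(j)<\sigma^2(j)$. When $\mu(j)\geq\sigma^2(j)$, Proposition~\ref{special} below gives $b(T-,j)=\infty$, whereas $b(T,j)=1$.

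\smallskip\noindent
$(iii)$ Finiteness. Suppose that $\mu<\sigma^2$ on $\M$ and $b(t,j)=\infty$. Since $b(t,j)$ depends on $(t,T)$ only through $T-t$, we may increase both and assume $t>0$. Starting from any $(0,x,j)$, we then have $\tau_D\geq t\wedge\zeta$. The process $1/Y$ is a submartingale with strictly positive drift $(\sigma^2-\mu)(\beta_s)/Y_s$. Hence $E_j[1/Y_{t\wedge\zeta}]>1$, and
\[
xE_j[1/Y_{t\wedge\zeta}]\leq xE_j[1/Y_{\tau_D}]\leq V(0,x,j)\leq G(0,x,j)\leq x+E_j[\hat Y_T].
\]
This fails for large $x$.
\end{Proof}

\subsubsection*{Particular exercise strategies}

\begin{prop}\label{special}
\begin{enumerate}[i)]
\item If $\mu(i)\leq0$ for all $i\in\M$, then $D=S$.
\item If $\mu(j)\geq\sigma^2(j)$ for some $j$, then $b(t,j)=\infty$ for all $t<T$. If this holds for every $j$, then $D=\{T\}\times[1,\infty)\times\M$.
\end{enumerate}
\end{prop}
\begin{Proof}
In case i) we have $H\geq0$, so $F=0$ by \eqref{FH}. In case ii), let $z=(t,x,j)$ with $t<T$. Lemmas~\ref{girsanov} and~\ref{basic} give
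\[
\LL G(z)=H(z)\leq-\mu(j)E_j\big[\hat Y_{T-t}\one_{\{\hat Y_{T-t}>x\}}\big]<0.
\]
Hence $V(z)\leq\Pi_hG(z)<G(z)$ for small $h>0$.
\end{Proof}

\subsubsection*{The Volterra equation}

\begin{prop}\label{volterra}
Assume that $\mu(i)\geq0$ for all $i\in\M$. Set $J(t,x,j):=E_j[X_{T-t}^x]$ and, for $t<r<T$,
\[
K(t,r,x,j):=E_j\Big[\LL V(r,X_{r-t}^x,\beta_{r-t})\one_{\{X_{r-t}^x>b(r,\beta_{r-t})\}}\Big],
\]
where $\LL V$ equals the function $R$ of \eqref{R} on the indicated event. Then
\begin{equation}\label{rep}
V(t,x,j)=J(t,x,j)-\int_t^TK(t,r,x,j)dr,\qquad(t,x,j)\in S.
\end{equation}
In particular, whenever $b(t,j)<\infty$,
\begin{equation}\label{equation}
G(t,b(t,j),j)=J(t,b(t,j),j)-\int_t^TK(t,r,b(t,j),j)dr,
\end{equation}
with terminal condition $b(T,j)=1$.
\end{prop}
\begin{Proof}
By Lemmas~\ref{sandwich} and~\ref{above}, $V$ satisfies the hypotheses of Lemma~\ref{dynkin}, with $\LL V=0$ below the boundary and $\LL V=R$ above it. Taking $\tau=T-t$ and using $V(T,y,i)=y$ gives \eqref{rep}. At $x=b(t,j)$ we have $V=G$, which gives \eqref{equation}.
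\end{Proof}

\begin{remark}\label{classical}\rm
In \cite{lp} the kernel $K$ is written with the differential expression
\begin{equation}\label{diff}
\Big(\partial_t+(\sigma^2(j)-\mu(j))x\partial_x+\tfrac12\sigma^2(j)x^2\partial_x^2\Big)V(t,x,j)+\sum_iq_{j,i}V(t,x,i),
\end{equation}
the smoothness of $G$ being implicit. We check that \eqref{diff} exists and agrees with \eqref{generator} on the open set $\{0<t<T,\ x>b(t,j)\}$, where $V(\cdot,\cdot,j)=G(\cdot,\cdot,j)$.

The function $G$ is Lipschitz in $x$. It is $1/2$-H\"older in $t$, since $E_j[\hat Y_{s+h}-\hat Y_s]\leq c\sqrt h$. Let $U$ be an open rectangle with compact closure in $(0,T)\times(1,\infty)$. On such a rectangle, a linear uniformly parabolic equation with H\"older coefficients and source term, and continuous data on the parabolic boundary, has a solution in $C^{1,2}(U)\cap C(\bar U)$ \cite[Chapter~3]{friedman}. Let $w$ be this solution for
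\[
w_t-\mu(j)xw_x+\tfrac12\sigma^2(j)x^2w_{xx}+(\mu(j)+q_{j,j})w=-\sum_{i\neq j}q_{j,i}G(\cdot,\cdot,i),
\]
with data $G(\cdot,\cdot,j)$ on the terminal and lateral sides. Put $w=G$ in the other regimes. Until $Z$ leaves $U\times\{j\}$ we have $X_s^x=x/Y_s$, and It\^o's formula shows that $Y_sw(Z_s)$, stopped at that exit time, is a martingale. By \eqref{projection} so is $Y_sG(Z_s)$, and the two have the same final value. Thus $G(\cdot,\cdot,j)=w$ is $C^{1,2}$ on $U$.

At a point above the boundary, a smooth cutoff now splits $V$ into a $C^{1,2}$ function supported near that point in regime $j$, and a function vanishing near it. It\^o's formula applies to the first part and the proof of \eqref{jump} to the second. Their sum gives \eqref{diff}, so \eqref{equation} is exactly the equation of Proposition~5.4 of \cite{lp}.
\end{remark}

\section{A counterexample for drifts of mixed signs}\label{s6}

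The proof of Proposition~3.2 in \cite{lp} passes from a nonnegative lower right derivative of $F$ at a point of $D$ to the vanishing of $F$ on a right neighborhood. This step is not valid, and the next example shows that the conclusion can fail.

\begin{prop}\label{counter}
Let $T=1$ and $\M=\{1,2,3\}$, with $q_{1,2}=4$, $q_{1,3}=1$, and states $2$ and $3$ absorbing. Let
\[
(\mu(1),\mu(2),\mu(3))=(-1,2,0),\qquad(\sigma(1),\sigma(2),\sigma(3))=(1,1,n).
\]
If $n$ is large enough, then $(0,1,1)\in D$, while $(0,x,1)\notin D$ for all sufficiently large $x$.
\end{prop}
\begin{Proof}
$(i)$ Large $x$. Let $\tau=1$ on $\{\zeta\leq h,\ \beta_\zeta=2\}$, and $\tau=\zeta\wedge h$ otherwise. Conditioning on $\beta$ gives
\[
E_1[1/Y_\tau]=E_1[e^{v_\tau-a_\tau}]=e^{-3h}+\int_0^he^{-3s}(1+4e^{s-1})ds=1-(2-4/e)h+o(h).
\]
Fix $h$ so that this is less than $1$. For every $n$ and all large $x$, we get
\[
V(0,x,1)\leq xE_1[1/Y_\tau]+E_1[\Gamma]<x\leq G(0,x,1).
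\]

\noindent
$(ii)$ The point $z=(0,1,1)$. In this part the constants $c$ do not depend on $n$. Write $X=X^1$, take any stopping time $\tau\leq1$, and put $\theta:=\tau\wedge\zeta$. Before $\zeta$ we have $dX_s=2X_sds-X_sdB_s+d\hat Y_s/Y_s$, and the last term is carried by $\{X_s=1\}$. Hence $(X-1)^2$ has drift $4X(X-1)+X^2\leq4+8(X-1)^2$. The function $\varphi(s):=E_1[(X_{s\wedge\theta}-1)^2]$ thus satisfies
\[
\varphi(s)\leq4E_1[\theta]+8\int_0^s\varphi(r)dr.
\]
Gronwall's lemma and the inequality $X\leq2+(X-1)^2$ give
\begin{equation}\label{occupation}
E_1\Big[\int_0^\theta X_sds\Big]\leq cE_1[\theta].
\end{equation}
In regime $3$ we have $H\geq0$. In regime $2$ the dynamics do not involve $n$, and $H(s,y,2)\geq-cy$. Since $\zeta$ has rate $5$, the strong Markov property and \eqref{occupation} yield
\[
E_z\Big[\int_\theta^\tau H(Z_s)ds\Big]\geq-cE_1\big[X_\zeta\one_{\{\zeta\leq\tau\}}\big]=-5cE_1\Big[\int_0^\theta X_sds\Big]\geq-c'E_1[\theta],
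\]
with $c'$ independent of $n$. In regime $1$ we have $H\geq G\geq0$, and $G(s,y,1)\geq g_n:=E_1[\hat Y_{1/2}]$ for $s\leq1/2$. As $\theta\wedge\frac12\geq\theta/2$, it follows that
\begin{equation}\label{final}
E_z\Big[\int_0^\tau H(Z_s)ds\Big]\geq\Big(\frac{g_n}2-c'\Big)E_1[\theta].
\end{equation}
Finally, by Brownian scaling,
\[
g_n\geq E_1\big[Y_\zeta\one_{\{\zeta\leq1/4,\ \beta_\zeta=3\}}\big]\,E\Big[\max_{s\leq n^2/4}e^{B_s-s/2}\Big].
\]
The first factor is positive and independent of $n$. The second tends to infinity, because $P(\sup_{s\geq0}e^{B_s-s/2}\geq y)=1/y$ for $y\geq1$. For large $n$ the right side of \eqref{final} is therefore nonnegative for every $\tau$, and $F(z)=0$ by \eqref{FH}.
\end{Proof}

\end{document}
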